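# Rotation to Thurstone Simple Structure: Global and Stable Recovery of Generic Loadings in the Orthogonal Case

Claude

*Autonomous unpublished manuscript*

With $k$ factors, Thurstone's third condition for simple structure asks that every two columns of the loading matrix be separated by at least $k$ items, each having a zero in exactly one of the two columns. It is shown that, for almost all values of the nonzero loadings, this condition alone determines the orthogonal rotation. Apart from reordering and reflecting columns, every other rotation has fewer zeros, and the structure is the unique global minimizer of Jennrich's linear right constant criterion for all small bandwidths. Pure items are not required and general factors are allowed. The number $k$ cannot be lowered by one when $k$ is odd, or by two for any $k$.

Recovery is stable down to asymptotically the same threshold. Suppose every two columns are separated by at least $(1+\varepsilon)k$ items, with $\varepsilon>0$ fixed, and the nonzero loadings are independent and bounded with bounded densities. Then with high probability the global minimizer finds the true zero pattern, provided the bandwidth is quasi-polynomially small in the number of items and exceeds the error in the initial loadings. With $(2+\varepsilon)k$ separating items a polynomially small bandwidth suffices. The cost of computing the minimizer is not addressed.

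Key words: Factor analysis, component loss criteria, hyperplane count, identification, rigidity, simple structure, simplimax.

## 1 Introduction

Thurstone (1935, p. 156) described simple structure in a loading matrix with $k$ columns by three conditions. The first is that no row is free of zeros, and the second is that no column has fewer than $k$ zeros. The third is that any two columns differ, as to zero or nonzero, in $k$ or more rows. He later asked when a simple structure is unique, and guessed that a longer version of his list would suffice (Thurstone, 1947, p. 334). The corresponding question for analytic rotation is whether some criterion is minimized by such a structure and by nothing else.

Jennrich (2004) approached this question with component loss functions (CLFs). He proved that perfect simple structure globally minimizes every concave CLF criterion. For Thurstone's structure he introduced the linear right constant CLF and showed that, for small bandwidths, the structure is a local minimizer. This does not single it out, because any loading matrix is a local minimizer once the bandwidth is below its smallest nonzero absolute loading.

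Later guarantees for rotation use other assumptions. Jennrich (2006) treats perfect simple structure in the oblique case. Liu, Wallin, Chen and Moustaki (2023) prove consistency of $L^p$ rotation assuming that the true matrix is the unique global minimizer, which they verify for perfect simple structure. Cui, Chen, Ouyang and Xu (2026) obtain local optimality and oracle inference when each factor has enough pure items. Rohe and Zeng (2023) take up Thurstone's question asymptotically for varimax, with independent leptokurtic entries in place of conditions on zeros.

The closest work is on identification. Reiersøl (1950) fixes each hyperplane by its own zeros. Anderson and Rubin (1956), Jennrich (1978), and Sturma, Kranzlmueller, Portakal and Drton (2025) consider zeros whose positions are given. Spielman, Wang and Wright (2012) consider zeros placed at random. Zheng, Ng and Zhang (2022) identify the sparsest matrix under conditions that exclude nested column supports, and hence general factors. Ng, Zheng, Dong and Zhang (2023) need only two separating rows per pair, but require the true matrix and its competitors to be square and triangular after permutation.

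We use only the count in Thurstone's third condition, and consider orthogonal rotation throughout. Theorem 2 shows that for almost all values of the nonzero loadings this count makes the structure the unique sparsest rotation. Theorem 3 turns this into global recovery by the linear right constant criterion with a small bandwidth, and by the orthogonal form of Kiers' (1994) SIMPLIMAX with the correct number of zeros.

Uniqueness alone leaves open the possibility of a second rotation whose small loadings are exponentially close to zero. Theorem 4 excludes this with high probability when the count is at least $(1+\varepsilon)k$ and the nonzero loadings are independent and bounded with bounded densities. The positions of the zeros are otherwise arbitrary. A column may have only about $k/2$ zeros, far too few to fix its hyperplane, so the columns cannot be treated one at a time.

Several tools are borrowed. The use of generic points follows Connelly (2005) on frameworks. The passage from local uniqueness with a row to spare to global uniqueness parallels a theorem of Tanigawa (2015). Sorting matrices by their effective dimension before taking a union bound is in the spirit of Rudelson and Vershynin (2008). Others are credited where they are used.

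## 2 Rotation to simple structure

Let $\Lambda$ be a $p$ by $k$ loading matrix with $k\ge2$ and rows $\lambda_i$. Let $S_i$ and $Z_i$ be the sets of columns in which $\lambda_i$ is nonzero and zero respectively, and let $n=\sum|S_i|$. Row $i$ *separates* two columns if exactly one of them is in $S_i$. The *separation* $\delta$ of $\Lambda$ is the least number of rows separating a pair of columns. We take Thurstone's third condition in its weakest reading,
$$\delta\ge k .$$

A rotation of $\Lambda$ is a matrix $\Lambda T$ with $T$ orthogonal. We call $T$ *trivial* if it is a signed permutation matrix. We call $\Lambda$ *generic* if its $n$ nonzero entries satisfy no nonzero polynomial equation with rational coefficients. For a fixed zero pattern the non-generic matrices have Lebesgue measure zero.

Write $Y[U,U']$ for the submatrix of $Y$ with rows $U$ and columns $U'$, and $\|Y\|$ for the Frobenius norm. For a $p$ by $k$ matrix $L$, let $L_Z$ be the part of $L$ in the positions where $\Lambda$ is zero.

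The linear right constant criterion with bandwidth $b$ is
$$Q_b(L)=\sum\sum\min(1,\;l_{ir}^2/b^2).$$
The SIMPLIMAX criterion $K(L)$ is the sum of the $pk-n$ smallest $l_{ir}^2$. Browne's (1972) criterion with the true zeros as target is $B(L)=\|L_Z\|^2$. Using $B$ requires the positions of the zeros, $K$ requires their number, and $Q_b$ requires neither.

## 3 Thurstone's third condition

For a real matrix $Y$ let $\operatorname{td}(Y)$ be the largest number of algebraically independent entries. This is the transcendence degree over the rationals of the field $\mathbb F$ generated by the entries. A derivation is an additive map $D:\mathbb F\to\mathbb R$ that obeys the product rule. The derivations form a real vector space of dimension $\operatorname{td}(Y)$ (Lang, 2002, Chapter VIII).

**Lemma 1:** If $\Lambda$ is generic and, for each $i$, $\lambda_iY$ vanishes on a set of columns $W_i$, then
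$$\sum_i\operatorname{rank}Y[S_i,W_i]\le\operatorname{td}(Y).$$

**Proof:** Call the ranks $\rho_i$. Then $\rho_i$ of the nonzero entries of $\lambda_i$ are linear combinations of the others with coefficients in $\mathbb F$. Hence $n=\operatorname{td}(\Lambda)\le\operatorname{td}(Y)+n-\sum\rho_i$. ∎

### 3.1 Small rotations

An infinitesimal rotation is a skew symmetric matrix $X$. It preserves the zeros of $\Lambda$ when $(\Lambda X)_Z=0$.

**Theorem 1:** If $\Lambda$ is generic and $\delta\ge k-1$, then no nonzero skew symmetric $X$ satisfies $(\Lambda X)_Z=0$.

**Proof:** Suppose $X$ does, and scale it to have an entry equal to one. Let $d=\operatorname{td}(X)$ and $\rho_i=\operatorname{rank}X[S_i,Z_i]$. By Lemma 1, $\sum\rho_i\le d$.

Let $Y$ be $X$ multiplied by a real number transcendental over the field of $X$. Then $\operatorname{td}(Y)=d+1$, so we can mark $d+1$ pairs $r<s$ whose entries $y_{rs}$ are algebraically independent.

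The block $Y[S_i,Z_i]$ has rank $\rho_i$. Its entries are therefore rational functions of those in some $\rho_i$ rows and $\rho_i$ columns, which number $\rho_i(k-\rho_i)$. If row $i$ separates $r$ and $s$, then $\pm y_{rs}$ is in this block. Thus row $i$ separates at most $(k-1)\rho_i$ marked pairs. Each marked pair is separated at least $k-1$ times, so
$$(k-1)(d+1)\le(k-1)\sum\rho_i\le(k-1)d,$$
a contradiction. ∎

### 3.2 Arbitrary rotations

A competing rotation may be far from $\Lambda$ and have its zeros in other places. One more separating row disposes of all such competitors.

**Theorem 2:** If $\Lambda$ is generic and $\delta\ge k$, then for every nontrivial orthogonal $T$ the matrix $\Lambda T$ has at least $n+\delta-k+1$ nonzero entries.

**Proof:** Let $\tilde S_i$ and $\tilde Z_i$ be the nonzero and zero positions of $\lambda_iT$, and put
$$\rho_i=\operatorname{rank}T[S_i,\tilde Z_i],\qquad\sigma_i=\operatorname{rank}T[Z_i,\tilde S_i].$$
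Let $E_i$ be the space of row vectors supported on $S_i$. Let $\tilde E_i$ be the space of $x$ for which $xT$ is supported on $\tilde S_i$. Computing the intersection from either side, using $T^{-1}=T'$, gives
$$\dim(E_i\cap\tilde E_i)=|S_i|-\rho_i=|\tilde S_i|-\sigma_i. \tag{1}$$
So $\Lambda T$ has $n+\sum\sigma_i-\sum\rho_i$ nonzero entries. With $d=\operatorname{td}(T)$, Lemma 1 gives
$$\sum\rho_i\le d. \tag{2}$$

Let $\mathbb F$ be the field of $T$. For a derivation $D$ of $\mathbb F$ put $X=(DT)T'$. Applying $D$ to $TT'=I$ shows that $X$ is skew symmetric. Since $X$ determines $D$, these matrices form a space $\mathcal V$ of dimension $d$.

The space $E_i\cap\tilde E_i$ has a basis with entries in $\mathbb F$. For a basis vector $x$ we have $Dx\in E_i$. Also
$$D(xT)=(Dx+xX)T$$
is supported on $\tilde S_i$, so $xX\in E_i+\tilde E_i$. Because $\lambda_i$ is a real combination of the basis vectors, $\lambda_iX\in E_i+\tilde E_i$. By (1), $E_i$ has codimension $\sigma_i$ in $E_i+\tilde E_i$. Hence requiring $\lambda_iX$ to vanish on $Z_i$ imposes at most $\sigma_i$ linear conditions on $X\in\mathcal V$.

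Put $t=\delta-k+1$. Deleting a set $I$ of at most $t$ rows leaves a generic matrix with separation at least $k-1$. By Theorem 1 the conditions from the remaining rows force $X=0$. Therefore
$$d\le\sum_{i\notin I}\sigma_i\qquad\text{whenever }|I|\le t. \tag{3}$$

If at least $t$ rows have $\sigma_i>0$, let $I$ consist of $t$ of them. Then (2) and (3) give $\sum\sigma_i\ge\sum\rho_i+t$, as required.

Otherwise let $I$ consist of all of them. Then $d=0$ by (3), and every $\rho_i=0$ by (2). So both $T[S_i,\tilde Z_i]$ and $T[Z_i,\tilde S_i]$ vanish for $i\notin I$. Being nontrivial, $T$ has a column with two nonzero entries $t_{rs}$ and $t_{r's}$. Some row $i\notin I$ separates $r$ and $r'$, and then one of these entries lies in one of the two blocks. This is impossible. ∎

### 3.3 The assumptions are needed

Any matrix with at least $k-1$ rows can be rotated so that its first $k-1$ rows are lower triangular. This produces at least $k(k-1)/2$ zeros, $k-1$ of them in the first row.

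Let $k$ be odd and place $(k-1)/2$ zeros in each column, no two in the same row. Then $\delta=k-1$. Whatever the nonzero loadings, the triangular rotation is nontrivial and has at least as many zeros. For even $k\ge4$ the same construction with $(k-2)/2$ zeros per column has $\delta=k-2$, and the triangular rotation has more zeros. For $k=2$, a matrix with a single zero has $\delta=1$, and the zero can be rotated into any other row.

The first two conditions do little to help. Given one of these examples with at least $k+1$ rows, append a new factor with $k+1$ pure items of its own. Both conditions then hold, while the separation and the competing rotation remain.

Nor can genericity be omitted when $k\ge3$. Let $\Lambda_0$ be $k$ stacked copies of $I_k$ and put
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\oplus I_{k-2},\qquad\Lambda=\begin{pmatrix}\Lambda_0\\\Lambda_0H\end{pmatrix}.$$
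Since $H^2=I$, the rotation $\Lambda H$ is $\Lambda$ with its halves interchanged. Both satisfy all three of Thurstone's conditions, and every CLF criterion gives them the same value.

## 4 CLF and SIMPLIMAX rotation

Let $\mu$ be the smallest absolute value of a nonzero entry of $\Lambda$. Call a bandwidth $b>0$ *admissible* if $b\le\mu/4$ and the following holds. Whenever $T$ is orthogonal and at most $n$ entries of $\Lambda T$ exceed $2b$ in absolute value, there is a trivial $\Pi$ such that all entries of $\Lambda T-\Lambda\Pi$ are less than $\mu/2$ in absolute value. A bandwidth smaller than an admissible one is also admissible.

**Theorem 3:** Let $\Lambda$ be generic with $\delta\ge k$. Then admissible bandwidths exist. Let $b$ be one, and let the initial loading matrix $A$ be at Frobenius distance less than $b$ from a rotation of $\Lambda$. Up to the order and signs of columns:

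(a) $Q_b$, $K$ and $B$ have the same global minimizers among the rotations of $A$.

(b) In each minimizer, the entries less than $b$ in absolute value are exactly those in the zero positions of $\Lambda$.

(c) If $A$ is itself a rotation of $\Lambda$, the only minimizer is $\Lambda$.

**Proof:** The orthogonal $T$ for which no $\Pi$ as above exists form a compact set of nontrivial matrices. On this set the $(n+1)$-st largest absolute entry of $\Lambda T$ is continuous, and positive by Theorem 2. It is therefore bounded away from zero, and all small $b$ are admissible.

After rotating $A$ we may assume $\|A-\Lambda\|<b$. Then $Q_b(A)<n+1$ and $K(A)<b^2$. A minimizer $AT$ of either criterion thus has at most $n$ entries of absolute value $b$ or more. The entries of $(A-\Lambda)T$ are less than $b$ in absolute value, so admissibility applies to $T$.

After a trivial change of $T$, the entries of $AT$ in the $n$ nonzero positions of $\Lambda$ exceed $\mu/2-b\ge b$ in absolute value. This gives (b) for minimizers of $Q_b$ and $K$. It also shows that the inequalities
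$$Q_b\le n+B/b^2,\qquad K\le B,$$
which hold for every matrix, are equalities at $AT$. So $AT$ minimizes $B$, and every minimizer of $B$ minimizes $Q_b$ and $K$. This gives (a).

In case (c) the minimum of $B$ is zero. A minimizer then has at most $n$ nonzero entries, and Theorem 2 applies. ∎

Thus an investigator who minimizes $Q_b$ obtains exactly the loadings that target rotation would give if the true zeros were known.

## 5 How small the bandwidth must be

The compactness argument gives no lower bound for $b$, and hence none for the error that can be tolerated in $A$. The last example of Section 3.3 shows that no bound can depend on the zero pattern alone. We therefore keep the pattern fixed and let the nonzero values be random.

**Theorem 4:** For each $\varepsilon>0$ there is a constant $C$ with the following property. Let $\Lambda$ have a fixed zero pattern with separation $\delta$. Let its nonzero entries be independent, with values in $[-1,1]$ and densities at most $M$, where $M\ge1$. Let $N\ge pM$.

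(a) If $\delta\ge(1+\varepsilon)k$, then $b=\exp(-C\log^4N)$ is admissible with probability at least $1-1/N$.

(b) If $\delta\ge(2+\varepsilon)k$, then $b=N^{-C}$ is admissible with probability at least $1-1/N$.

Such a $\Lambda$ is generic with probability one, so Theorem 3 applies. The loadings need not be centered or identically distributed, and may all be positive. By Section 3.3, $1+\varepsilon$ cannot be replaced by a number less than one.

In the proofs we assume $\varepsilon\le1$. Note that $N\ge p>k\ge2$. The letter $C$ denotes constants that depend only on $\varepsilon$ and may change from line to line. Since $\Pr(\mu<N^{-5})\le2pkMN^{-5}\le1/(3N)$, we may set aside the case $\mu<N^{-5}$.

Ranks will be replaced by counts of singular values. Given at most $p$ matrices, each at most $k$ by $k$, let $R(t)$ be the total number of their singular values that are at least $t$. Put $m_0=\lceil\log_2pk\rceil+1$. If $0<\theta<1$ and $R(\theta)\ge1$, then
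$$R(\tau)\le2R(\tau/\theta)\quad\text{for some }\tau=\theta^{m+1},\ 1\le m\le m_0, \tag{4}$$
because otherwise $R(\theta^{m_0+1})>pk$.

The Appendix shows that there are $q$ and $c>0$, depending only on $\varepsilon$, such that the rows can be divided into at most $q$ classes with this property: deleting any one class leaves separation at least $(1+c)(k-1)$. Fix such a division.

### 5.1 Small rotations again

The following is a quantitative form of Theorem 1. The count of marked pairs is replaced by Shearer's inequality (Chung, Graham, Frankl and Shearer, 1986). This states that if $\mathcal C$ is a finite set of vectors, and $\mathcal C_i$ are its projections on sets of coordinates that together cover each coordinate at least $\delta'$ times, then $|\mathcal C|^{\delta'}\le\prod|\mathcal C_i|$.

**Lemma 2:** There is a $\kappa$ with $\exp(-C\log^2N)\le\kappa\le1$ such that the following holds with probability at least $1-1/(3N)$. After deletion of any one class of rows,
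$$\|(\Lambda X)_Z\|\ge\kappa\|X\|\quad\text{for all skew symmetric }X.$$

**Proof:** Delete one class. Let $\theta=N^{-C_1}$ and $\kappa=\theta^{m_0+1}$, where $C_1\ge1$ is chosen last and the constants $C$ within this proof do not depend on it.

For skew symmetric $X$ with $\|X\|=1$, form $R(t)$ from the blocks $X[S_i,Z_i]$. Some entry of $X$ is at least $1/k$ in absolute value, so $R(\theta)\ge1$. Choose $\tau$ by (4). Let $r_i$ be the number of singular values of block $i$ that are at least $\tau$, and let $R=\sum r_i$. Round each of these singular values up to a power of two, $\gamma$.

The *type* of $X$ consists of $m$ and the rounded values for each block. For given $m$ and $R$ the number of types is at most
$$\big(p(1+\log_2(1/\tau))\big)^R\le(C_1N^C)^R.$$
Let $J_i$ be the product of the ratios $\gamma/\tau$ for block $i$, and let $J=\prod J_i$. By (4),
$$J\ge\theta^{-R/2}. \tag{5}$$

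We first cover the matrices of one type. Up to a remainder with entries less than $\tau$ in absolute value, block $i$ is a sum of $r_i$ terms $xy'$. In each term we may take the entries of $x$ in $[-\gamma,\gamma]$ and those of $y$ in $[-1,1]$, with one entry of $y$ equal to one. Round the entries of $x$ toward zero to multiples of $\tau/k$, and the other entries of $y$ toward zero to multiples of $\tau/(k\gamma)$. This changes each entry of the term by at most $2\tau/k$. The number of possible results is at most
$$k(3k\gamma/\tau)^{k-1}\le(6k\gamma/\tau)^{k-1}.$$
So block $i$ is entrywise within $3\tau$ of one of at most $((6k)^{r_i}J_i)^{k-1}$ matrices determined by the type.

Consider the $k^2$ grids $8\tau(l+k^2\mathbb Z)$, $0\le l<k^2$. An entry of $X$ is within $3\tau$ of at most one of them. Hence some grid is more than $3\tau$ from every entry above the diagonal. The *cell* of $X$ is the list of intervals of that grid containing these entries. The part of the cell belonging to the pairs separated by row $i$ is determined by the approximation to block $i$. By Shearer's inequality, the number of cells arising from a given type and grid is at most
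$$\big((6k)^RJ\big)^{1/(1+c)}. \tag{6}$$

In each such cell fix one matrix $X^\circ$ of the given type. This choice does not involve the values of the loadings. If $\|(\Lambda X)_Z\|<\kappa$ for some $X$ in the cell, then all entries of $(\Lambda X^\circ)_Z$ are at most $9k^3\tau$ in absolute value.

By the Cauchy–Binet formula, block $i$ of $X^\circ$ has an $r_i$ by $r_i$ minor of absolute value at least $(\tau/2k)^{r_i}J_i$. Condition on the entries of $\lambda_i$ that do not correspond to rows of this minor. The other $r_i$ entries must fall in a set of volume at most $(36k^4)^{r_i}/J_i$. The rows are independent, so the event for $X^\circ$ has probability at most $(36k^4M)^R/J$.

Combining this with (5) and (6), the probability of failure for some class is at most
$$q\,m_0k^2\sum_{R\ge1}\Big(C_1N^C\,\theta^{c/(2+2c)}\Big)^R.$$
This is at most $1/(3N)$ when $C_1$ is large enough. ∎

### 5.2 Describing a competitor with few parameters

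For part (a) we now put
$$\theta=\exp(-C_2\log^3N),\qquad2b=\theta^{m_0+1}.$$
Here $C_2$ is chosen last, and the constants $C$ in this subsection and the next do not depend on it.

Call an orthogonal $T$ a *competitor* if at most $n$ entries of $\Lambda T$ exceed $2b$ in absolute value and some column of $T$ has two entries of absolute value at least $\theta$. If no column has two such entries, then each column is within $2\sqrt k\,\theta$ of a signed coordinate vector. In that case $\Lambda T$ is entrywise within $2k\theta<\mu/2$ of some $\Lambda\Pi$. Since $b\le\mu/4$, it suffices to show that there is no competitor.

Suppose $T$ is one. Choose sets $\tilde S_i$, with complements $\tilde Z_i$ and $\sum|\tilde S_i|=n$, that contain the positions of all entries of $\Lambda T$ exceeding $2b$ in absolute value. For $0<t\le1$, let $\rho_i(t)$ and $\sigma_i(t)$ count the singular values at least $t$ of $T[S_i,\tilde Z_i]$ and $T[Z_i,\tilde S_i]$ respectively.

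Because the rows and the columns of $T$ are orthonormal, both $|S_i|-\rho_i(t)$ and $|\tilde S_i|-\sigma_i(t)$ equal the number of singular values of $T[S_i,\tilde S_i]$ exceeding $\sqrt{1-t^2}$. We may therefore put
$$R(t)=\sum\rho_i(t)=\sum\sigma_i(t).$$
Let $t_{rs}$ and $t_{r's}$ be the two large entries. For each row separating $r$ and $r'$, one of them lies in one of the two blocks. So $2R(\theta)\ge\delta$. Choose $\tau$ by (4) and put $R=R(\tau/\theta)$. Then
$$R\ge k/2,\qquad R(\tau)\le2R,\qquad2b\le\tau. \tag{7}$$

A union bound over all $k(k-1)/2$ parameters of $T$ would be too costly when $R$ is small. We show that about $R\log k$ parameters are enough, using low displacement rank (Kailath, Kung and Morf, 1979) and submatrices of maximal volume (Goreinov and Tyrtyshnikov, 2001).

A *chart* is specified by distinct integers $\alpha_1,\dots,\alpha_k$ and arbitrary integers $\beta_1,\dots,\beta_k$, all in $[0,pk^2]$, and by two subsets $U,U'$ of $\{1,\dots,k\}$ of equal size $j$. There are at most $N^{Ck}$ charts. Position $(r,s)$ is *free* if $r\in U$, or $s\in U'$, or $\alpha_r=\beta_s$. The number $a$ of free positions is at most $2jk+k$.

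For $u\in\mathbb R^a$ the matrix $T(u)$ has the entries of $u$ in its free positions. Put $y_{rs}=(\alpha_r-\beta_s)t_{rs}$ in these positions, and let $W=Y[U,U']$. When $W$ is nonsingular, define the remaining entries by
$$t_{rs}=\frac{Y[r,U']\,W^{-1}\,Y[U,s]}{\alpha_r-\beta_s}. \tag{8}$$
They are zero if $j=0$.

**Lemma 3:** Given $T$, $\tau$ and $R$ as in (7), there is a chart with $a\le CR\log N$ and a cube of side $\tau$ in $[-2,2]^a$ on which $T(u)$ is defined, $\|T(u)-T\|\le N^C\tau$, and the derivative of $T(u)$ has norm at most $N^C$.

**Proof:** Select each row of $\Lambda$ independently with probability $(2\log k)/k$. A given pair of columns is left unseparated with probability at most $k^{-2}$, so some pair is left unseparated with probability less than $1/2$. By (7) and Markov's inequality there is therefore a set $I_0$ of rows that separates all pairs and has
$$j_0=\sum_{i\in I_0}\big(\rho_i(\tau)+\sigma_i(\tau)\big)\le\frac{16R\log k}{k}.$$

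Give the rows in $I_0$ weights $w_i\in\{1,\dots,k^2\}$. Let $\alpha_r$ be the total weight of those with $r\in S_i$, and $\beta_s$ the total weight of those with $s\in\tilde S_i$. For random weights two given $\alpha$'s agree with probability at most $k^{-2}$, so the weights can be chosen to make them distinct.

Let $P_i$ and $\tilde P_i$ be the diagonal projections on $S_i$ and $\tilde S_i$. The matrix with entries $(\alpha_r-\beta_s)t_{rs}$ is
$$Y=\sum_{i\in I_0}w_i(P_iT-T\tilde P_i).$$
Now $P_iT-T\tilde P_i$ consists of the blocks $T[S_i,\tilde Z_i]$ and $-T[Z_i,\tilde S_i]$, which share no row or column. Hence $Y$ is within $pk^2\tau$, in operator norm, of a matrix of rank at most $j_0$.

Put $\tau_1=2pk^4\tau$. Among square submatrices $W=Y[U,U']$ of all sizes $j\ge0$, choose one maximizing $|\det W|/\tau_1^j$, the empty determinant being one. Compare $W$ with the submatrices obtained by deleting a row and column, exchanging a row or column, or adding a row and column. By Cramer's rule and the Schur complement formula, in absolute value,

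- the entries of $W^{-1}$ are at most $1/\tau_1$;
- the entries of $Y[\cdot,U']W^{-1}$ and $W^{-1}Y[U,\cdot]$ are at most one;
- the entries of $Y-Y[\cdot,U']W^{-1}Y[U,\cdot]$ are at most $\tau_1$.

By the first bound $Y$ has $j$ singular values of at least $\tau_1/k>pk^2\tau$. So $j\le j_0$ and $a\le CR\log N$.

Let $u_0$ list the free entries of $T$. The denominators in (8) are nonzero integers, so by the third bound $T(u_0)$ is entrywise within $\tau_1$ of $T$.

On the cube of side $\tau$ centered at $u_0$, each of $W$, $Y[\cdot,U']$ and $Y[U,\cdot]$ changes by at most $pk^3\tau$ in operator norm. This number times the operator norm of $W^{-1}$ is at most $1/2$. Thus $W$ stays nonsingular, and the two products in the second bound stay below $N^C$ in norm. The derivative of (8) involves $W^{-1}$ only through these products, so it is at most $N^C$. Integrating from $u_0$ gives the bound on $\|T(u)-T\|$. ∎

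### 5.3 Proof of part (a)

Assume the conclusion of Lemma 2 holds and that $T$ is a competitor. Take the chart and cube of Lemma 3. Consider
$$F(\Lambda,u)=\big(\Lambda T(u),\;T(u)T(u)'-I\big)$$
as a function of the $n$ nonzero loadings and the $a$ entries of $u$. Let $F_0$ consist of the entries of the first matrix in the positions $\tilde Z_i$ and all entries of the second. On the cube every component of $F_0$ is at most $N^C\tau$ in absolute value.

Put $g=\lceil R/q\rceil$. We claim that, at each point of the cube, the derivative of $F_0$ has
$$a\text{ singular values}\ \ge\kappa N^{-C},\qquad a+g\text{ singular values}\ \ge\kappa N^{-C}\tau/\theta. \tag{9}$$
This is the quantitative form of (3). It says that there are $g$ more effective equations than parameters in $u$.

Some class $I$ has $\sum_{i\in I}\sigma_i(\tau/\theta)\ge g$. The corresponding singular vectors of the blocks $T[Z_i,\tilde S_i]$ give a $g$-dimensional space $\mathcal L$ of $p$ by $k$ matrices $V$. These vanish outside the rows $I$, have row $i$ supported on $\tilde S_i$, and satisfy
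$$\|(VT')_Z\|\ge(\tau/\theta)\|V\|. \tag{10}$$

Let $(\dot\Lambda,\dot u)$ be a variation, so that $\dot\Lambda_Z=0$. Let $\dot T$ be the resulting variation of $T(u)$. Since $\dot u$ is a list of entries of $\dot T$, we have $\|\dot u\|\le\|\dot T\|$. Write
$$\dot\Lambda T+\Lambda\dot T=V+G,\qquad\dot TT'+T\dot T'=\Gamma,$$
where $V$ is supported on the positions $\tilde S_i$ and $G$ on the positions $\tilde Z_i$. Put $e=\|G\|+\|\Gamma\|$. The variations with $V=0$ form a space of dimension at least $a$. Those with $V\in\mathcal L$ form a space of dimension at least $a+g$.

Suppose $V\in\mathcal L$, and let $X$ be the skew symmetric part of $\dot TT'$. Then
$$\|\dot\Lambda+\Lambda X-VT'\|\le N^Ce. \tag{11}$$
Both $\dot\Lambda$ and $VT'$ vanish in the zero positions of the rows outside $I$. So Lemma 2 gives $\|X\|\le N^Ce/\kappa$. Then (10) and (11) give
$$\|V\|\le\frac{N^Ce}{\kappa}\cdot\frac\theta\tau,\qquad\|\dot\Lambda\|+\|\dot u\|\le\|V\|+\frac{N^Ce}\kappa.$$
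By the min-max principle, (9) holds for the linear map $(\dot\Lambda,\dot u)\mapsto(G,\Gamma)$. The derivative of $F_0$ is this map with $T(u)$ in place of $T$. By Lemma 3 the two differ by at most $N^C\tau$ in norm, which is less than half of either bound when $C_2$ is large. This proves (9).

The map $F$ has at most $2N^2$ components and $2N^2$ variables. By (9) and the Cauchy–Binet formula, the following therefore holds at each point of the cube.

$(*)$ Some $a+g$ components of $F$ are at most $N^C\tau$ in absolute value and, with respect to some $a+g$ variables, have a Jacobian determinant of absolute value at least
$$\Delta=(\kappa N^{-C})^{a+g}(\tau/\theta)^g.$$

Statement $(*)$ refers only to the chart, $m$ and $R$. Fix these. We bound the measure of the set of $(\Lambda,u)$ satisfying $(*)$, using probability for $\Lambda$ and Lebesgue measure on $[-2,2]^a$ for $u$.

There are at most $(2N^2)^{2(a+g)}$ choices of components and variables. Fix one, and fix the values of all other variables. This leaves a rational map in $a+g$ variables with $a+g$ components. After multiplication by powers of $\det W$, the equations for the preimage of a point have degree at most $2k+2$. By Bézout's theorem there are at most $(2k+2)^{a+g}$ preimages at which the Jacobian is nonsingular.

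The integral of the absolute Jacobian over a set equals the integral of the number of preimages in that set (Federer, 1969, 3.2.3). So the chosen variables are confined to a volume of at most
$$(2k+2)^{a+g}(2N^C\tau)^{a+g}/\Delta.$$
The densities contribute a factor of at most $M^{a+g}$, and the other entries of $u$ at most $4^a$. In all, the set satisfying $(*)$ has measure at most
$$(N^C/\kappa)^{a+g}\,\tau^a\theta^g.$$

By Markov's inequality, the probability that $(*)$ holds on a set of $u$ of volume at least $\tau^a$ is at most $(N^C/\kappa)^{a+g}\theta^g$. For the charts supplied by Lemma 3 we have $a+g\le CR\log N$, and this probability is at most
$$\exp\big((C-C_2/q)R\log^3N\big).$$
Sum over the at most $N^{Ck}$ charts, the $m_0$ values of $m$, and $R\ge k/2$. For large $C_2$ the sum is at most $1/(3N)$.

Adding the failure probabilities for $\mu$ and for Lemma 2, $b$ is admissible with probability at least $1-1/N$. Since $\log(1/b)$ is at most a constant times $\log^4N$, part (a) follows. ∎

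### 5.4 Proof of part (b)

With twice the separation the columns can be treated singly. Put $\nu=N^{-5}$, $\zeta=\nu^2/(16k)$ and $\eta=\zeta/(2k)$, and let $b\le\eta/(12N)$. Call an entry of a unit vector *visible* if its absolute value is at least $\eta$, and *dominant* if its square is at least $1-\zeta$.

Let $l=\lceil(1+\varepsilon/2)k\rceil$, so that $l-1<\delta/2$. Consider the event that, for some unit vector $x$, there are $l$ rows such that $|\lambda_ix|\le2b$ although $x$ has a visible entry in $S_i$.

The unit sphere has a net of radius $b/\sqrt k$ with at most $(3\sqrt k/b)^k$ points. At the net point $x^\circ$ nearest $x$, each of these rows has $|\lambda_ix^\circ|\le3b$, and $x^\circ$ has an entry in $S_i$ of absolute value at least $\eta/2$. For a fixed row and net point this has probability at most $12Mb/\eta$. The event therefore has probability at most
$$(3\sqrt k/b)^k(12pMb/\eta)^l\le(N^Cb^{\varepsilon/2})^k.$$
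This is at most $1/(3N)$ for $b=N^{-C_3}$ with $C_3$ large. Suppose the event fails and $\mu\ge\nu$.

Let $T$ be orthogonal and let $n_r$ count the nonzero entries in column $r$ of $\Lambda$. Call an entry of $\Lambda T$ large if its absolute value exceeds $2b$.

If $t_{rs}$ is dominant, column $s$ of $\Lambda T$ is entrywise within $\sqrt{2k\zeta}<\nu/2$ of plus or minus column $r$ of $\Lambda$. It then has at least $n_r$ large entries.

If $t_{rs}$ and $t_{r's}$ are visible with $r\ne r'$, then at least $(n_r+n_{r'}+\delta)/2$ rows load on $r$ or $r'$. All but at most $l-1$ of them give large entries in column $s$, which thus has more than $(n_r+n_{r'})/2$.

By Lemma 4 in the Appendix we can select from each column of $T$ either a dominant entry twice or two distinct visible entries, so that each row of $T$ is selected exactly twice. Summing over columns, $\Lambda T$ has more than $n$ large entries unless every column of $T$ has a dominant entry. In that case the dominant entries lie in different rows and define the required $\Pi$. ∎

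## 6 Discussion

For orthogonal factors and generic loadings, Thurstone's third condition is sufficient for uniqueness of the sparsest rotation, and his number $k$ is the least that works when $k$ is odd. The linear right constant criterion with a small bandwidth recovers the structure as its global minimum. Under the assumptions of Theorem 4 it does so with a quasi-polynomial or polynomial tolerance for error, and it then agrees exactly with rotation to the true target.

The bounds describe orders of growth and are not recommendations for choosing $b$ in practice. We have not shown that random starts, or any fast algorithm, will find the global minimum. We also do not know whether a polynomial bandwidth suffices at separation $(1+\varepsilon)k$, or whether separation $k-1$ gives uniqueness for even $k\ge4$.

Orthogonality is essential. If the support of one column lies inside that of another, subtracting a suitable multiple of the first from the second creates a new zero and destroys none, however large $\delta$ is. An oblique version must therefore count separating items in both directions.

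## Appendix

### Dividing the rows into classes

For each pair of columns designate $\lceil(1+\varepsilon)k\rceil\le2k$ rows that separate it. Assign the rows independently and uniformly to $\lceil8/\varepsilon\rceil$ classes. The number of a given pair's designated rows in a given class has mean at most $\varepsilon k/4$. By Hoeffding's inequality it exceeds $\varepsilon k/2$ with probability at most $\exp(-\varepsilon^2k/16)$. For $k$ at least some $k_0(\varepsilon)$, a union bound gives a division in which deleting any class leaves separation at least $(1+\varepsilon/2)k$.

For $k<k_0$ give each designated row a class of its own, and put any other rows in one further class. There are at most $k_0^3+1$ classes. Deleting one leaves separation at least $k\ge(1+1/k_0)(k-1)$.

### Selecting two entries from each column

**Lemma 4:** With visible and dominant defined as in Section 5.4, every orthogonal $T$ admits the selection described there.

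**Proof:** Give an entry capacity 2 if it is dominant, 1 if it is visible but not dominant, and 0 otherwise. We need a nonnegative integer matrix, bounded by the capacities, whose row and column sums are all 2.

For a set $U$ of rows, let $H_1$ be the set of columns whose total capacity in these rows is exactly 1, and $H_2$ the set where it is at least 2. By the max-flow min-cut theorem it suffices to show that $|H_1|+2|H_2|\ge2|U|$ for every $U$.

Suppose this fails. Let $U_0$ consist of the rows of $U$ with at most one visible entry in $H_1$. Then
$$|U_0|\ge|U|-|H_1|/2>|H_2|,$$
so there is a unit row vector $x$ supported on $U_0$ with $xT$ zero on $H_2$.

In the rows $U_0$ and the columns outside $H_2$, no visible entry is dominant and no two share a row or column. They form a matrix of operator norm less than $\sqrt{1-\zeta}$. The other entries form one of norm at most $k\eta=\zeta/2$. Hence
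$$1=\|xT\|<\sqrt{1-\zeta}+\zeta/2\le1,$$
a contradiction. ∎
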